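# Adaptive Policy Iteration for LQR with Short Estimation Intervals and No Persistent Excitation Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradtke, Ydstie and Barto proved that their Q-function policy iteration algorithm converges for Linear Quadratic Regulation (LQR) if the plant is controllable and a quadratic regressor is persistently excited. With $n$ states and $m$ inputs, their argument needs estimation intervals of length $N\ge(n+m)(n+m+1)/2$. We analyze the same algorithm without either hypothesis. We assume a noise-free plant, a stabilizing initial controller, bounded independent exploration, and uniform stability of exact policy iteration, which holds for detectable undiscounted problems. For a suitable initial covariance and a fixed $N$, with probability at least $1-\delta$, all controllers are stabilizing and converge to the optimal one on the reachable subspace. The length $N$ is polynomial in $m$, in a bound $\kappa$ on norms and settling times, and in $\log((2+D)/\delta)$, where $D$ is the initial parameter error. For fixed $m,\kappa,\delta$ and a zero initial estimate, $N=O(\log^4 n)$ suffices, and $N$ is independent of $n$ if the state cost matrix has bounded Frobenius norm. An example shows that $N$ must grow at least logarithmically with $D$.

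## 1 Introduction

The algorithm of Bradtke, Ydstie and Barto [4] improves a stabilizing controller without a model. It estimates the current Q-function for $N$ steps by recursive least squares (RLS), switches to the greedy controller, and repeats. Their convergence theorem assumes that the regressor excites all $p=(n+m)(n+m+1)/2$ parameters. This is a hypothesis on the closed loop that is being learned, and it forces $N\ge p$.

We show that the parameters need not be identified within an interval. For a noise-free plant with bounded independent exploration, and provided exact policy iteration is uniformly stable, the unchanged algorithm converges with high probability on the reachable subspace. With the other problem constants fixed and a suitable initial covariance, $N$ can be polylogarithmic in $n$.

Later analyses of Q-function policy iteration still ask for data that determine the whole Q-function. Abbasi-Yadkori, Lazić and Szepesvári [1] and Krauth, Tu and Recht [10] treat the harder problem with process noise, and [10] uses at least order $(n+m)^4$ samples per evaluation. Without noise, Lopez, Alsalti and Müller [11] give an off-policy method for controllable plants whose input is exciting of order $n+1$. Ma et al. [12] weaken persistent excitation to excitation on an interval. For a model-based scheme, Song and Iannelli [15] bound the error left by insufficient excitation. The policy gradient guarantee of Cassel and Koren [5] is also polynomial in $n$.

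Two works are closer to ours. Sadamoto, Chakrabortty and Imura [14] run off-policy iteration on a projection of the state of a stable continuous-time plant. Their cost bound contains the compression error. Perdomo, Simchowitz, Agarwal and Bartlett [13] obtain dimension-free regret under process noise. Their method is model-based and needs a model that is accurate in operator norm, or an alignment condition. We use no projection, model or accurate initial estimate. We know of no earlier proof that Q-function policy iteration converges, for controllable plants with $n$ large, using a fixed interval shorter than $n$.

We borrow two ideas. The first, from [13], is to measure errors only along directions that the input excites, which are comparable for different stabilizing controllers. The second is the error monotonicity argument for Levenberg–Marquardt methods in ill-posed problems [2, 7]. That argument assumes a tangential cone condition, whose role is played here by Lemmas 4 and 5.

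## 2 Problem Statement

The plant and its one-step cost are
$$x_{t+1}=Ax_t+Bu_t,\qquad c_t=x_t'Ex_t+u_t'Fu_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $E\succeq0$ and $F\succ0$. Costs are discounted by $\gamma\in[0,1]$. A controller $u=Ux$ is *stabilizing* if $A_U=A+BU$ has spectral radius below one. Its cost matrix is then
$$K_U=\sum_{t\ge0}\gamma^t(A_U^t)'(E+U'FU)A_U^t .$$
The learner observes states and costs and is given a stabilizing $U_0$. It does not know $A,B,E,F$.

The *reachable subspace* is the range of $[B,AB,\dots,A^{n-1}B]$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

## 3 Q-functions and Policy Improvement

Write $z=(x,u)$ and
$$S_U=\begin{bmatrix}I\\U\end{bmatrix},\qquad M_U=S_U[A\;\,B],\qquad J=\begin{bmatrix}0\\I_m\end{bmatrix}.$$
The Q-function of a stabilizing $U$ is $z'H_Uz$, where
$$H_U=\operatorname{diag}(E,F)+\gamma[A\;\,B]'K_U[A\;\,B]=\operatorname{diag}(E,F)+\gamma M_U'H_UM_U. \tag{1}$$
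The greedy controller for $H$ is $G(H)=-H_{22}^{-1}H_{21}$. Exact policy iteration [8, 9] is the sequence
$$\bar U_0=U_0,\qquad \bar H_k=H_{\bar U_k},\qquad \bar U_{k+1}=G(\bar H_k).$$
We denote by $U^*$ a stabilizing controller with $G(H^*)=U^*$, where $H^*=H_{U^*}$. It minimizes $K_U$ among stabilizing controllers (Appendix A). We call $U^*,\bar U_0,\bar U_1,\dots$ the *reference controllers*.

**Assumption 1.** *The controller $U^*$ exists. For some $\kappa\ge2$, the norms of $A,B,E,F,F^{-1}$ are at most $\kappa$, and every reference controller satisfies $\|U\|\le\kappa$ and $\|A_U^t\|\le\kappa e^{-t/\kappa}$ for $t\ge0$.*

Some such assumption is needed: for $\gamma=0$, policy improvement gives $U=0$ even if $A$ is unstable. For detectable undiscounted problems it is automatic, and the dimension does not enter.

**Proposition 1.** *Suppose that $\kappa_0\ge2$ bounds the norms of $A,B,E,F,F^{-1},U_0$ and of some matrix $R$, and that $\|A_{U_0}^t\|$ and $\|(A+RE^{1/2})^t\|$ are at most $\kappa_0e^{-t/\kappa_0}$. There is an absolute constant $a_0$ such that Assumption 1 holds with $\kappa=\kappa_0^{a_0}$ whenever $1-\kappa_0^{-a_0}\le\gamma\le1$. In this case $U^*$ is optimal among all controls.*

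The proof is in Appendix F.

## 4 Direct Estimation of Q-functions

As in [4], a symmetric matrix $X$ is parametrized by the vector $\Theta(X)$ with entries $X_{ii}$ and $2X_{ij}$, $i<j$. Put $|X|=\|\Theta(X)\|$, so that $\|X\|_F\le|X|\le\sqrt2\|X\|_F$.

The controller $U_k$ is used on the interval $I_k=\{kN,\dots,(k+1)N-1\}$. For $t\in I_k$, define
$$z_t^+=(x_{t+1},U_kx_{t+1}),\qquad \phi_t(X)=z_t'Xz_t-\gamma (z_t^+)'Xz_t^+ .$$
The regressor of [4] is the vector representing the linear functional $\Theta(X)\mapsto\phi_t(X)$. RLS is restarted on each interval from the previous estimate, with covariance $\beta I$. Its output [6] is
$$\hat H_k=\arg\min_H f_k(H),\qquad f_k(H)=|H-\hat H_{k-1}|^2+\beta\sum_{t\in I_k}\big(c_t-\phi_t(H)\big)^2. \tag{2}$$
This minimizer exists and is unique whatever the data.

Our hypothesis on exploration concerns only the injected signal $e_t\in\mathbb R^m$ and its size relative to $x_0$.

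**Assumption 2.** *The entries of $e_0,e_1,\dots$ are independent copies of a symmetric random variable $e$ with $|e|\le\sigma$ and $\operatorname{Var}(e^2)\ge\sigma^4/\kappa$, where $\sigma>0$. The initial state is deterministic and $\|x_0\|\le\kappa\sigma$.*

The uniform distribution on $[-\sigma,\sigma]$ qualifies when $\kappa\ge12$. Both assumptions remain true if $\kappa$ is increased.

## 5 Adaptive Policy Iteration for LQR

Figure 1 restates the algorithm.

> Choose $N$, $\beta>0$ and a deterministic symmetric matrix $\hat H_{-1}$. For $k=0,1,2,\dots$:
> 1. Apply $u_t=U_kx_t+e_t$ for $t\in I_k$.
> 2. Compute $\hat H_k$ in (2) by RLS.
> 3. Set $U_{k+1}=G(\hat H_k)$.

*Figure 1: The adaptive policy iteration algorithm of [4].*

**Theorem 1 (Convergence with short estimation intervals).** *There is an absolute constant $a$ with the following property. Let Assumptions 1 and 2 hold, let $0<\delta<1$ and $D\ge|\hat H_{-1}-H_{U_0}|$, and put*
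$$\Lambda=\beta\sigma^4N,\qquad L=\frac{(2+\beta\sigma^4)N}{\delta},\qquad \Lambda_0=(1+D^2)\exp\!\big(a\kappa\log^2(\kappa m\log L)\big).$$
*Suppose that*
$$N\ge a\,m^2\kappa^5\log^4L\qquad\text{and}\qquad\Lambda\ge\Lambda_0. \tag{3}$$
*Then, with probability at least $1-\delta$, all of the following hold.*

*(i) Every $U_k$ is well defined and stabilizing, and $\sup_t\|z_t\|\le(\kappa m)^a\sigma$.*

*(ii) For all $k$ and all $t\in I_k$,*
$$\|(U_k-U^*)x_t\|\le\sigma\Big((\kappa m)^ae^{-k/\kappa}+\sqrt{\Lambda_0/\Lambda}\Big).$$
*Moreover, $\sum_k\sum_{t\in I_k}\|(U_k-U^*)x_t\|^3\le\sigma^3L^9$.*

*(iii) $U_kx\to U^*x$ for every reachable $x$. If $\{A,B\}$ is controllable, then $U_k\to U^*$ and $\hat H_k\to H^*$.*

The dimension $n$ does not appear in (3). For any fixed $\beta$, (3) holds for all large $N$. With the other constants fixed, $N=D^{2+o(1)}$ suffices as $D\to\infty$. Choosing $\beta$ suitably gives much shorter intervals.

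**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\hat H_{-1}=0$, and let $\delta,\varepsilon\in(0,1)$. For a large enough absolute constant $a_1$, take*
$$\lambda=a_1\Big(\kappa\log^2(\kappa m)+\log\frac{2+\|E\|_F}{\delta\varepsilon}\Big),\qquad \beta=e^\lambda\sigma^{-4},\qquad N=\lceil a\,m^2\kappa^5(3\lambda)^4\rceil .$$
*With probability at least $1-\delta$, (i)–(iii) hold and $\|(U_k-U^*)x_t\|\le\varepsilon\sigma$ for all $k\ge\kappa\lambda$ and $t\in I_k$.*

Since $\|E\|_F\le\kappa\sqrt n$, this gives $N=O(\log^4n)$ for fixed $m,\kappa,\delta,\varepsilon$.

**Proof of Theorem 1.** We first fix notation and state five lemmas, which are proved in Appendices A–E.

Dividing states and inputs by $\sigma$ and replacing $\beta$ by $\beta\sigma^4$ leaves the estimates unchanged. So assume $\sigma=1$. Put
$$\rho=e^{-1/\kappa},\qquad \ell=\lceil15\kappa\log L\rceil,\qquad \eta=\frac1{C_*\ell^3}.$$
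Throughout, $C$ denotes a power of $\kappa m$ with an absolute exponent, and it may change from line to line. The constant $C_*$ is of the same kind. It is chosen after the constants in the lemmas, none of which depends on it. The constant $a$ is chosen last. By (3), we may then use
$$\ell\le16\kappa\log L,\qquad \ell\le N,\qquad \rho^\ell\le L^{-15},\qquad C\ell^{11}\le\Lambda_0\le\Lambda\le L .$$

*Measuring the error.* Let $\mathcal Z$ be the set of endpoints $z_t$ of plant trajectories that start from $x_0=0$ and satisfy $\|z_s\|\le1$ for all $s\le t$. Trajectories can be padded with initial zeros, so $\mathcal Z$ is convex and symmetric. It lies in the unit ball $\mathcal B$. It contains $Jv$ for $\|v\|\le1$, and it contains $(x,0)$ whenever it contains $(x,u)$.

For a symmetric matrix $X$ and a gain $\Delta$, define the seminorms
$$[X]=\sup_{z,\tilde z\in\mathcal Z}|z'X\tilde z|,\qquad[\Delta]=\sup_{(x,u)\in\mathcal Z}\|\Delta x\| .$$

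Fix a reference controller $U$ and put $Z_i=M_U^iJ$. We have $\|M_U^i\|\le C\rho^i$. Every trajectory satisfies, for $s\le t$,
$$z_t=M_U^{t-s}S_Ux_s+\sum_{i=0}^{t-s}Z_i(u_{t-i}-Ux_{t-i}). \tag{4}$$
It follows that finite sums satisfy
$$\sum_iZ_iv_i\in C\big(\max_i\|v_i\|\big)\mathcal Z, \tag{5}$$
and that every point of $\mathcal Z$ is such a sum with $\|v_i\|\le C$.

Let $Y=X-\gamma M_U'XM_U$ and $Y_{ij}=Z_i'YZ_j$. Telescoping gives $Z_i'XZ_j=\sum_{r\ge0}\gamma^rY_{i+r,j+r}$. Therefore
$$[X]\le C\sum_{i,j\ge0}(1+i)\|Y_{ij}\|,\qquad\|Y_{ij}\|\le C\rho^{i+j}\|X\|. \tag{6}$$

We compare the algorithm with exact policy iteration. For $k\ge0$ put
$$X_k=\hat H_k-\bar H_k,\qquad\Delta_k=U_k-\bar U_k,\qquad y_k=[X_k]+L\rho^{(k+1)N},$$
$$\Gamma_k=|\hat H_k-\hat H_{k-1}|^2+\beta\sum_{t\in I_k}\phi_t(X_k)^2,$$
and set $y_{-1}=0$. Call $k$ *safe* if, for every $0\le j<k$, the estimate $\hat H_j$ exists and satisfies $y_j\le\eta$ and $|X_j|\le L$. The index $0$ is safe.

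**Lemma 1.** *$\|\bar U_k-U^*\|+|\bar H_k-H^*|\le C\rho^k$ for all $k$.*

**Lemma 2.** *If $k$ is safe, then $U_k$ is well defined and stabilizing, and $[\Delta_k]\le Cy_{k-1}$. For $t\in I_k$,*
$$z_t,\,z_t^+\in C\mathcal Z+C\rho^t\mathcal B,\qquad\|\Delta_kx_t\|+\|\Delta_kx_{t+1}\|\le Cy_{k-1}.$$

**Lemma 3.** *We have $|X_0|^2+\Gamma_0\le D^2$. If $k\ge1$ is safe, then*
$$|X_k|^2+\Gamma_k\le|X_{k-1}|^2+C\rho^k\big(1+|X_{k-1}|^2+\Lambda y_{k-1}^2\big)+C\Lambda y_{k-1}^4, \tag{7}$$
$$y_k\le C(1+\sqrt\Lambda)(y_{k-1}+\rho^k). \tag{8}$$

Let $\nu=\lfloor N/\ell\rfloor$. For $1\le j\le\nu$, put $t_j=kN+j\ell-1$ and $w_j=(e_{t_j},e_{t_j-1},\dots,e_{t_j-\ell+1})$. Call $k$ *rich* if
$$\frac1\nu\sum_{j=1}^\nu(w_j'Ww_j)^2\ge\frac{\|W\|_F^2}{2\kappa^2}\quad\text{for all symmetric }W\in\mathbb R^{m\ell\times m\ell}.$$
This event depends only on the exploration in $I_k$.

**Lemma 4.** *Each $k$ is rich with probability at least $1-L^{-53}$. If $k$ is safe and rich, then*
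$$[X_k]\le C\ell^{5/2}\sqrt{\Gamma_k/\Lambda}+C\ell^2\rho^\ell|X_k|.$$

The last term is small, but it does not tend to zero with $k$, and intervals that are not rich may recur forever. The next lemma overcomes both difficulties by using correlations across arbitrarily many intervals.

**Lemma 5.** *Take $U=U^*$ and $\zeta_t=\sum_{i=0}^tZ_ie_{t-i}$. Let $X(t)$, $t\ge0$, be symmetric matrices determined by $e_0,\dots,e_{t-1}$, with $\|X(t)\|\le L$, which vanish after a deterministic time. Put $Y(t)=X(t)-\gamma M_U'X(t)M_U$ and*
$$\mathcal E=\mathbb E\sum_t\Big((\zeta_t'Y(t)\zeta_t)^2+\|X(t+1)-X(t)\|^2\Big).$$
*Then $\mathbb E\sum_t[X(t)]^3\le CL\,\mathcal E$.*

*Step 1: a deterministic bound.* Call $k$ *active* if $y_{k-1}+\rho^k>L^{-14}$. In particular, $0$ is active. Let $\mathcal G_0$ be the sure event, and let
$$\mathcal G_{k+1}=\mathcal G_k\cap\{k\text{ is inactive or rich}\}\cap\Big\{\sum_{j<k}y_j^3\le L^7\Big\}.$$
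The induction below shows that these events are well defined. The event $\mathcal G_k$ is determined by the $e_t$ with $t<kN$.

Define the Lyapunov function and its bound by
$$\Psi_j=1+|X_j|^2+\Gamma_j+\tfrac12\sum_{i<j}\Gamma_i,\qquad\bar\Psi=(2+D^2)\prod_{j\ge1}(1+C_2\ell^5\rho^j),$$
where $C_2$ is the constant in (11) below. Write $b=C_2\ell^5$. At most $\kappa\log b$ factors of the product have $b\rho^j\ge1$, and each of these is at most $2b$. The remaining terms $b\rho^j$ sum to at most $2\kappa$. So the product is at most $\exp(4\kappa\log^2b)$. For large $a$, it follows that
$$C\ell^{11}\bar\Psi\le\Lambda_0\le\Lambda\le L \tag{9}$$
for each constant $C$ used below.

We claim that on $\mathcal G_k$ the index $k$ is safe, that $\Psi_j\le\bar\Psi$ for $j\le k$, and that for each $j<k$
$$y_j\le L^{-12}\qquad\text{or}\qquad\Lambda y_j^2\le C_1\ell^5\Gamma_j. \tag{10}$$
Here $C_1$ is determined by Lemma 4. For $k=0$ the claim follows from Lemma 3.

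Suppose the claim holds for $k$, and work on $\mathcal G_{k+1}$. Then $|X_k|^2\le\bar\Psi\le L$. If $k$ is inactive, (8) gives $y_k\le L^{-12}$. If $k$ is active, it is rich, and Lemma 4 gives
$$y_k\le C\ell^{5/2}\sqrt{\Gamma_k/\Lambda}+L^{-13}+L^{-14}\le C\ell^{5/2}\sqrt{\Gamma_k/\Lambda}+\tfrac12L^{-12}.$$
Thus (10) holds for $j=k$. Since $\Gamma_k\le\bar\Psi$, (9) and (10) imply $y_k\le\eta$. Hence $k+1$ is safe.

For $1\le j\le k+1$, (10) and the choice of $C_*$ give
$$\Lambda y_{j-1}^2\le1+C_1\ell^5\Gamma_{j-1},\qquad C\Lambda y_{j-1}^4\le\tfrac12\Gamma_{j-1}+C\Lambda L^{-12}y_{j-1}^3.$$
Substituting in (7),
$$\Psi_j\le(1+C_2\ell^5\rho^j)\Psi_{j-1}+C\Lambda L^{-12}y_{j-1}^3. \tag{11}$$
On $\mathcal G_{k+1}$ we have $\sum_{j\le k}y_j^3\le L^7+1$, so the last terms of (11) sum to at most $1$. As $\Psi_0\le1+D^2$, we get $\Psi_{k+1}\le\bar\Psi$. This proves the claim.

*Step 2: summability.* Fix $\bar k$, and let $\tau$ be the largest $k\le\bar k$ for which $\mathcal G_k$ holds. Set $X(t)=X_{k-1}$ for $t\in I_k$ with $1\le k\le\tau$, and $X(t)=0$ otherwise. This sequence satisfies the hypotheses of Lemma 5. We bound its $\mathcal E$.

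By Step 1, $\sum_{j\le\tau}\Gamma_j\le2\bar\Psi\le L$, and $|X_j|^2\le L$ for $j\le\tau$. With Lemma 1, this gives
$$\sum_{k=1}^\tau|X_k-X_{k-1}|^2\le CL,\qquad\sum_t\|X(t+1)-X(t)\|^2\le CL .$$
Also $|\phi_t(X)|\le C|X|$ by Lemma 2, and $1/\beta\le N\le L$. Hence
$$\sum_{k=1}^\tau\sum_{t\in I_k}\phi_t(X_{k-1})^2\le\sum_{k=1}^\tau\Big(\frac{2\Gamma_k}\beta+CN|X_k-X_{k-1}|^2\Big)\le CL^2. \tag{12}$$

We next compare $\phi_t(X(t))$ with $\zeta_t'Y(t)\zeta_t$. For $t\in I_k$ with $0\le k\le\tau$, put
$$h_t=y_{k-1}+\rho^k,\qquad d_t=(U_k-U^*)x_t,\qquad d_t^+=(U_k-U^*)x_{t+1}.$$
Put $h_t=0$ at later times. Lemmas 1 and 2 give $\|d_t\|+\|d_t^+\|\le Ch_t$, and $h_t\le2$. By (4) with $U=U^*$,
$$z_t-\zeta_t=M_U^tS_Ux_0+\sum_{i=0}^tZ_id_{t-i},\qquad z_t^+-M_U\zeta_t=M_U(z_t-\zeta_t)+Z_0d_t^+. \tag{13}$$

Let $t\in I_k$ with $1\le k\le\tau$. Let $q$ be either $z_t+\zeta_t$ or $z_t^++M_U\zeta_t$. Then $q\in C\mathcal Z+C\rho^t\mathcal B$. By (5) and the definition of $y_{k-1}$,
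$$\|Z_i'X(t)q\|\le C\min(h_t,L\rho^i)\le CL\rho^{i/4}h_t^{3/4}.$$
Now use (13) in the identity $z'Xz-\zeta'X\zeta=(z-\zeta)'X(z+\zeta)$. The terms containing $x_0$ contribute at most $CL\rho^t\le CL\rho^{2k}\le CLh_t^{7/4}$. Therefore
$$\big|\phi_t(X(t))-\zeta_t'Y(t)\zeta_t\big|\le CL\sum_{i=0}^t\rho^{i/4}h_t^{3/4}h_{t-i}.$$
By the inequalities of Minkowski and Hölder, the squares of these differences sum to at most
$$CL^2\sum_th_t^{7/2}\le CL^3\Big(1+\sum_{j<\tau}y_j^{7/2}\Big).$$
Splitting the last sum according to (10),
$$\sum_{j<\tau}y_j^{7/2}\le\frac{2C_1\ell^5\bar\Psi}\Lambda+L^{-6}\sum_{j<\tau}y_j^3\le1+L^{-6}\sum_{j<\tau}y_j^3 .$$

Let $T=\mathbb E\sum_{j<\tau}y_j^3$, which is at most $\bar k$. Together with (12), these estimates give $\mathcal E\le CL^3(1+L^{-6}T)$. Since $\sum_j(L\rho^{(j+1)N})^3\le1$, Lemma 5 yields
$$T\le CL^4(1+L^{-6}T)\le L^5+T/2 .$$
Letting $\bar k\to\infty$, we obtain
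$$\mathbb E\sum_{k\ge1}\mathbf 1_{\mathcal G_k}\,y_{k-1}^3\le2L^5. \tag{14}$$

*Step 3: the probability of failure.* Suppose that $\mathcal G_k$ holds and $\mathcal G_{k+1}$ fails for some $k$. There are two possible causes.

The first is that $\sum_{j<k}y_j^3>L^7$. By (14) and Markov's inequality, this happens with probability at most $2L^{-2}$.

The second is that $k$ is active and not rich. An active $k$ has $y_{k-1}>L^{-15}$ or $k<\ell$. By (14), the expected number of active $k$ for which $\mathcal G_k$ holds is at most $2L^{50}+\ell$. Richness of $k$ is independent of the exploration before $I_k$. So, by Lemma 4, this cause has probability at most $L^{-53}(2L^{50}+\ell)$.

The two probabilities sum to at most $1/L\le\delta$.

*Step 4: conclusion.* On $\bigcap_k\mathcal G_k$ every index is safe, so Lemma 2 gives (i). For $t\in I_k$, Lemmas 1 and 2 give
$$\|(U_k-U^*)x_t\|+[U_k-U^*]\le C(\rho^k+y_{k-1}).$$
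By (9) and (10), $Cy_{k-1}\le\sqrt{\Lambda_0/\Lambda}$. Also $\sum_jy_j^3\le L^7$ and $CN\le L^2/2$. This proves (ii), and shows that $[U_k-U^*]\to0$ and $[\hat H_k-H^*]\to0$.

Every reachable $x$ has a positive multiple $\tilde x$ with $(\tilde x,0)\in\mathcal Z$. If $\{A,B\}$ is controllable, then $\mathcal Z$ spans $\mathbb R^{n+m}$ and both seminorms are norms. This proves (iii). ∎

**Proof of Corollary 1.** The series for $K_{U_0}$ and (1) give $|H_{U_0}|\le C(1+\|E\|_F)$. Take this bound as $D$. For large $a_1$ we have $\log L\le3\lambda$ and $\log(1+D^2)\le\lambda/4$. We also have
$$a\kappa\log^2(3\kappa m\lambda)\le2a\kappa\log^2(3\kappa^2m)+2a\kappa\log^2(\lambda/\kappa)\le\lambda/2 .$$
Thus (3) holds and $\Lambda_0/\Lambda\le e^{-\lambda/4}$. For $k\ge\kappa\lambda$, each of the two terms in the parentheses in (ii) is at most $\varepsilon/2$. ∎

## 6 Examples

We report no simulations. The following calculations show why persistent excitation is costly and how short the interval can be.

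**The excitation constant is exponentially small.** Consider a run satisfying (i), and let $j=\lfloor(n-1)/m\rfloor$. Choose a unit vector $v$ orthogonal to the ranges of $B,AB,\dots,A^{j-1}B$. It is then also orthogonal to the range of $A_{U^*}^iB$ for $i<j$. Hence, for $t\ge j$,
$$|v'x_t|=|v'A_{U^*}^jx_{t-j}|\le C\sigma e^{-j/\kappa}.$$
Testing $\phi_t$ on $\operatorname{diag}(vv',0)$ shows that any lower excitation constant $\epsilon_0$, in the sense of [4, (11)], is at most $C\sigma^4e^{-4j/\kappa}$.

The proof in [4] needs $1/(\epsilon_0N\beta)$ to be small. For fixed $m$ and $\kappa$, it therefore needs $\beta\sigma^4N$ to be exponential in $n$, as well as $N\ge p$. With $\hat H_{-1}=0$, Theorem 1 needs only $\beta\sigma^4N$ polynomial in $n$ and $N$ polylogarithmic.

A failed simulation with $N<p$ is attributed in [4] to the number of parameters. Theorem 1 shows that this number is not an obstacle in general. Our constants are too large to say anything about that particular experiment.

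**The interval must grow with the initial error.** Take $m=1$, $n=N$, $E=I$, $F=1$, $\gamma=1$, $x_0=0$, and
$$x^{(1)}_{t+1}=u_t,\qquad x^{(i+1)}_{t+1}=\tfrac12x^{(i)}_t .$$
Here $U_0=0$ is optimal, $H^*_{22}\le7/3$, and Assumption 1 holds with an absolute $\kappa$. Let $\hat H_{-1}=H^*+X$, where $z'Xz=D\,u\,x^{(n)}$, so that $|X|=D$.

On $I_0$ we have $x_t^{(n)}=0$, and the input part of $z_t^+$ is zero. Thus $\phi_t(X)=0$ and $\hat H_0=\hat H_{-1}$. It follows that $U_1x=-Dx^{(n)}/(2H^*_{22})$ and
$$|\det A_{U_1}|\ge\tfrac37\,D\,2^{-N}.$$
If $N\le\log_2D-2$, then $U_1$ is not stabilizing, whatever $\beta$ and the exploration signal may be.

## 7 Conclusions

Under Assumptions 1 and 2, the adaptive policy iteration algorithm of [4] converges on the reachable subspace with high probability. It needs no hypothesis of controllability or of persistent excitation, and it may change the controller after far fewer samples than it has parameters.

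The result still requires a stabilizing initial controller and a noise-free plant. It does not cover unbounded or deterministic exploration, and the dependence on $\kappa$ has not been optimized. The necessary length $\log D$ and the sufficient length $\log^4D$ do not match.

## A Proof of Lemma 1

We use the classical comparison of policy iteration with value iteration [3, 10]. For stabilizing $U$ and $V$, telescoping gives
$$K_U-K_V=\sum_{t\ge0}\gamma^t(A_U^t)'\big(S_U'H_VS_U-K_V\big)A_U^t. \tag{15}$$
Write $K^*=K_{U^*}$ and $\bar K_k=K_{\bar U_k}$. For $V=U^*$, the middle factor is $(U-U^*)'H^*_{22}(U-U^*)$. Hence
$$K_U-K^*\succeq(U-U^*)'F(U-U^*). \tag{16}$$
The middle factor has rank at most $m$, so also $\operatorname{tr}(\bar K_0-K^*)\le C$.

For $U=\bar U_{k+1}$ and $V=\bar U_k$, every term of (15) is negative semidefinite. Keeping the first term and using that $\bar U_{k+1}$ is greedy,
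$$\bar K_{k+1}\preceq S_{\bar U_{k+1}}'\bar H_kS_{\bar U_{k+1}}\preceq S_{U^*}'\bar H_kS_{U^*}=K^*+\gamma A_{U^*}'(\bar K_k-K^*)A_{U^*}.$$
Iterating gives $\operatorname{tr}(\bar K_k-K^*)\le C\rho^{2k}$. The lemma follows from (16) and (1). ∎

## B Proof of Lemma 2

*The gains.* We have $\Delta_0=0$. Let $1\le j\le k$. The lower right block of $X_{j-1}$ has norm at most $[X_{j-1}]\le\eta\le1/(2\kappa)$, and that of $\bar H_{j-1}$ is at least $F$. So $(\hat H_{j-1})_{22}\succeq I/(2\kappa)$, and $U_j$ is defined. Subtracting the equations for the two greedy controllers,
$$\Delta_j=-(\hat H_{j-1})_{22}^{-1}J'X_{j-1}S_{\bar U_j}.$$
If $(x,u)\in\mathcal Z$, then $S_{\bar U_j}x=(x,0)+J\bar U_jx\in C\mathcal Z$. Therefore
$$[\Delta_j]\le C[X_{j-1}],\qquad\|\Delta_j\|\le CL. \tag{17}$$

*Stability.* Suppose that $A_{U_k}\xi=\omega\xi$ with $\xi\ne0$ and $|\omega|\ge1$. With $w=\Delta_k\xi$, we have
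$$\xi=\sum_{i\ge0}\omega^{-i-1}A_{\bar U_k}^iBw,$$
so $w\ne0$. By (5), the real and imaginary parts of each partial sum are state parts of points of $C\|w\|\mathcal Z$. Thus $\|w\|\le C[\Delta_k]\|w\|\le C\eta\|w\|<\|w\|$, a contradiction.

*The trajectory.* Let $\mu$ be the maximum of $1$ and the numbers $\|z_t\|$, $t<(k+1)N$. Subtracting $M_{U^*}^tS_{U^*}x_0$ from $z_t$ leaves a trajectory that starts from the zero state and is bounded by $C\mu$. It may be extended by one step with zero input. So, for $t<(k+1)N$,
$$z_t,\ (x_{t+1},0)\in C\mu\mathcal Z+C\rho^t\mathcal B .$$
For $t\in I_j$ with $j\le k$, (17) now gives
$$\|\Delta_jx_t\|+\|\Delta_jx_{t+1}\|\le C\mu\,y_{j-1}.$$

On $I_j$ the state obeys $x_{t+1}=A_{\bar U_j}x_t+B(e_t+\Delta_jx_t)$. Any $r$ consecutive steps meet at most $2+r/N$ intervals. Since $N\ge2\kappa\log\kappa$, the corresponding product of matrices $A_{\bar U_j}$ has norm at most $\kappa^{2+r/N}\rho^r\le\kappa^2\rho^{r/2}$. It follows that $\mu\le C(1+\eta\mu)$, and hence $\mu\le C$.

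Finally, $z_t^+=(x_{t+1},0)+J(\bar U_k+\Delta_k)x_{t+1}$, and the second term lies in $C\mathcal Z$. ∎

## C Proof of Lemma 3

For $t\in I_k$, let $r_t=c_t-\phi_t(\bar H_k)$ and $d=\Delta_kx_{t+1}$. We have
$$z_t^+=M_{\bar U_k}z_t+Jd,\qquad J'\bar H_kS_{\bar U_k}=(\bar H_k)_{22}(\bar U_k-\bar U_{k+1}).$$
So (1) gives
$$r_t=2\gamma\,d'(\bar H_k)_{22}(\bar U_k-\bar U_{k+1})x_{t+1}+\gamma\,d'(\bar H_k)_{22}d .$$
By Lemmas 1 and 2, $|r_t|\le C(\rho^ky_{k-1}+y_{k-1}^2)$. For $k=0$ we have $r_t=0$.

Since $f_k$ is quadratic with minimizer $\hat H_k$,
$$f_k(\bar H_k)=f_k(\hat H_k)+|X_k|^2+\beta\sum_{t\in I_k}\phi_t(X_k)^2 .$$
Hence
$$|X_k|^2+\Gamma_k\le|\hat H_{k-1}-\bar H_k|^2+\beta\sum_{t\in I_k}r_t^2 .$$
For $k=0$ the right side is at most $D^2$. For $k\ge1$, Lemma 1 gives $|\hat H_{k-1}-\bar H_k|\le|X_{k-1}|+C\rho^k$, and (7) follows.

For (8), Lemma 2 gives $|\phi_t(X_{k-1})|\le Cy_{k-1}$ on $I_k$. Thus
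$$|c_t-\phi_t(\hat H_{k-1})|=|r_t+\phi_t(\bar H_k-\bar H_{k-1})-\phi_t(X_{k-1})|\le C(y_{k-1}+\rho^k).$$
The inequality $f_k(\hat H_k)\le f_k(\hat H_{k-1})$ now yields $|\hat H_k-\hat H_{k-1}|\le C\sqrt\Lambda(y_{k-1}+\rho^k)$. Combine this with
$$y_k\le y_{k-1}+|\hat H_k-\hat H_{k-1}|+|\bar H_k-\bar H_{k-1}|$$
and Lemma 1. ∎

## D Proof of Lemma 4

Assumption 2 gives $\mathbb Ee^2\ge\mathbb Ee^4\ge1/\kappa$. Let $w$ be a vector of independent copies of $e$, let $W$ be symmetric, and let $g$ be affine. By the symmetry of $e$, the variables $w'Ww$ and $g(w)$ are uncorrelated. Therefore
$$\mathbb E\big(w'Ww+g(w)\big)^2\ge\operatorname{Var}(e^2)\sum_iW_{ii}^2+2(\mathbb Ee^2)^2\sum_{i\ne j}W_{ij}^2\ge\kappa^{-2}\|W\|_F^2. \tag{18}$$

We use the matrix Chernoff bound [16, Theorem 1.1] in the following form. Consider independent positive semidefinite random matrices of order $d$ and norm at most $b$, whose expectations sum to at least $\mu I$. The smallest eigenvalue of their sum is below $\mu/2$ with probability at most $d\,e^{-\mu/(8b)}$.

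Apply this to the operators $W\mapsto(w_j'Ww_j)w_jw_j'$ on symmetric matrices. Here $d,b\le(m\ell)^2$, and we may take $\mu=\nu/\kappa^2$ by (18). Since $\nu\ge N/(2\ell)$, the probability that $k$ is not rich is at most
$$(m\ell)^2\exp\Big(-\frac{N}{16\kappa^2m^2\ell^3}\Big)\le L^{-53},$$
by (3) with $a$ large.

Now let $k$ be safe and rich. Take $U=\bar U_k$ and $X=X_k$ in (4)–(6), and let $W=(Y_{ij})_{0\le i,j<\ell}$. For $t=t_j$, put $\zeta=\sum_{i<\ell}Z_ie_{t-i}$. Then $\zeta'Y\zeta=w_j'Ww_j$, and both $\zeta$ and $M_U\zeta$ lie in $C\mathcal Z$.

Use (4) with $s=t-\ell+1\in I_k$, together with (5) and Lemma 2. This shows that $z_t-\zeta$ and $z_t^+-M_U\zeta$ lie in $C\eta\mathcal Z+C\rho^\ell\mathcal B$. Hence
$$|\phi_{t_j}(X)-w_j'Ww_j|\le C\eta[X]+C\rho^\ell|X| .$$
We also have $\nu^{-1}\sum_j\phi_{t_j}(X)^2\le2\ell\,\Gamma_k/\Lambda$. Richness therefore gives
$$\|W\|_F\le C\Big(\sqrt{\ell\,\Gamma_k/\Lambda}+\eta[X]+\rho^\ell|X|\Big).$$
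Splitting the sum in (6) at $\max(i,j)=\ell$ gives
$$[X]\le C\ell^2\|W\|_F+C\ell\rho^\ell|X| .$$
Combine the last two inequalities. By the choice of $C_*$ we have $C\ell^2\eta\le1/2$, so the term in $[X]$ on the right can be absorbed. ∎

## E Proof of Lemma 5

For a random sequence $g$, write $\|g\|_{(q)}=(\mathbb E\sum_t\|g(t)\|^q)^{1/q}$. Fix $i,j$ and let $r=\max(i,j)$.

Condition on $e_0,\dots,e_{t-1}$. Then $\zeta_{t+r}'Y(t)\zeta_{t+r}$ is a quadratic polynomial in $(e_{t+r},\dots,e_t)$. The matrix of its quadratic part has $Y_{ij}(t)$ as a block. By (18),
$$\mathbb E\|Y_{ij}(t)\|^2\le\kappa^2\,\mathbb E\big(\zeta_{t+r}'Y(t)\zeta_{t+r}\big)^2 .$$
Since $\|\zeta_{t+r}\|\le C$,
$$|\zeta_{t+r}'Y(t)\zeta_{t+r}|\le|\zeta_{t+r}'Y(t+r)\zeta_{t+r}|+C\sum_{s=t}^{t+r-1}\|X(s+1)-X(s)\| .$$
Minkowski's inequality gives $\|Y_{ij}\|_{(2)}\le C(1+r)\sqrt{\mathcal E}$. By (6), $\|Y_{ij}(t)\|\le CL\rho^{i+j}$ always. Hence
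$$\|Y_{ij}\|_{(3)}^3\le CL\rho^{i+j}(1+r)^2\mathcal E .$$
Using (6) and Minkowski's inequality once more,
$$\Big(\mathbb E\sum_t[X(t)]^3\Big)^{1/3}\le C(L\mathcal E)^{1/3}\sum_{i,j\ge0}(1+i+j)^{5/3}\rho^{(i+j)/3}\le C(L\mathcal E)^{1/3}.\qquad∎$$

## F Proof of Proposition 1

In this proof, constants are powers of $\kappa_0$ with absolute exponents. Write the plant as
$$x_{t+1}=(A+RE^{1/2})x_t-RE^{1/2}x_t+Bu_t .$$
Young's convolution inequality gives, for any inputs,
$$\sum_t\gamma^t\|x_t\|^2\le C\Big(\|x_0\|^2+\sum_t\gamma^tc_t\Big).$$
We also have $\|K_{U_0}\|\le C$.

Let $U$ be a controller whose discounted cost from each $x$ is at most $x'K_{U_0}x$. Then $U'FU\preceq K_{U_0}$, so $\|U\|\le C$. The matrix $P=\sum_t\gamma^t(A_U^t)'A_U^t$ satisfies $I\preceq P\preceq bI$ for a constant $b\ge2$, and
$$\gamma A_U'PA_U=P-I\preceq(1-1/b)P .$$
If $\gamma\ge1-1/(2b)$, it follows that $A_U'PA_U\preceq(1-1/(2b))P$. Therefore $\|A_U^t\|\le\sqrt b\,e^{-t/(4b)}$.

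This applies to the optimal controller of the discounted problem. Because the optimal cost is finite, that controller exists, is linear, and is greedy for its own Q-function [3].

It also applies, by induction, to every $\bar U_k$. Indeed, for $U=\bar U_{k+1}$ we have
$$E+U'FU+\gamma A_U'K_{\bar U_k}A_U\preceq K_{\bar U_k}.$$
Summing this along a trajectory bounds the cost of $\bar U_{k+1}$ by $K_{\bar U_k}\preceq K_{U_0}$. ∎
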